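# A Short Convergence Proof for a Bundle Method Exploiting Additive Structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the convergence theorem of de Oliveira and Eckstein for their disaggregate proximal bundle method with inexact lower oracles. As in their work, the objective is a sum of Lagrangian dual functions over compact sets, its infimum is finite, and bounded oracle tolerances suffice. The proof needs no bound on the trial points and no estimate of the error at abandoned points. It also settles an ambiguity in the original statement. The assertion about cluster points holds along a suitably chosen certifying subsequence, and along the whole sequence if the tolerances at the serious iterates converge. An example shows that it can otherwise fail for the whole sequence.

## 1 Introduction

### 1.1 Motivation

We study the problem

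$$
f^{\inf}:=\inf_{x\in K^*} f(x),\qquad f:=\sum_{i=1}^m f^i,\qquad f^i(x):=\max_{p\in P^i}\big\{c^i(p)-\langle x,g^i(p)\rangle\big\}. \tag{1}
$$

Here $K^*\subseteq\mathbb R^n$ is a nonempty closed convex cone, each $P^i$ is nonempty and compact, each $g^i$ is continuous on $P^i$, and each $f^i$ is finite-valued. A point $x\in K^*$ is an *$\varepsilon$-solution* if $f(x)\le f^{\inf}+\varepsilon$.

Such problems arise from the Lagrangian relaxation of stochastic integer programs, where evaluating even one $f^i$ is expensive. The bundle method of de Oliveira and Eckstein [2] therefore evaluates the components inexactly, and may abandon a trial point after visiting only some of them. Its convergence is the subject of Theorem 3.6 in [2], which we prove here from first principles.

### 1.2 Proof features and related literature

The method builds on the incremental method of Emiel and Sagastizábal [5] and on Kiwiel's noise attenuation rule [6]. The proof in [2] reduces it to the general theory of de Oliveira, Sagastizábal and Lemaréchal [3]. For an infinite string of null steps, it first bounds the trial points, then bounds the errors at abandoned points, and then invokes a limit theorem for the gap between oracle values and model values [3, Theorem 6.4]. Serious steps and noise attenuation are handled by further results from [3, 6].

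We replace that chain for null steps by the inequality

$$
\delta_{k+1}\le\kappa\,\delta_k+\Lambda\|x_{k+2}-x_{k+1}\|, \tag{2}
$$

where $\delta_k$ is the predicted decrease, $\kappa<1$ is the descent parameter, and $\Lambda$ is a Lipschitz constant shared by all the models. It involves neither the value of $f$ at a trial point nor the error made there.

Several other ingredients are known. The separate treatment of serious, noise and null steps, the argument for noise steps, and the use of $\|\hat x_k\|^2$ at serious steps follow [6, 3]. The growth of the master problem's value during null steps is classical; see [1, 6]. For exact oracles, the complexity analyses [4, 7, 8] combine this growth with global bounds on subgradients. Lemmas 2 and 3 of [8] are close in spirit to our null-step argument, but they compare the model with $f$ through an exact cut, which is unavailable here. Our shortcut uses the global Lipschitz continuity built into (1), so it does not replace the theory of [3] for general convex functions and oracles.

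### 1.3 Contributions

- We prove the theorem of [2] from one optimality condition and elementary inequalities, without using any result of the bundle literature. Trial points, errors at abandoned points and the gap between oracle and model values are never estimated.
- We assume $f^{\inf}>-\infty$, as in [2]. In place of bounded tolerances, we only need the tolerances at serious iterates to have a finite lower limit $\hat\varepsilon$.
- The theorem in [2] asserts that the cluster points of a "subsequence" of serious iterates are $\hat\varepsilon$-solutions, without naming its index set. We construct an index set along which both this assertion and the optimality certificate hold. If the assertion is read as covering the whole sequence, it is false (Example 3.3), and we prove the bound that holds instead.

## 2 Preliminary results

Given a point $x$ and a tolerance $\varepsilon^i\ge0$, oracle $i$ returns a *cut*, that is, an affine function $\ell$ with

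$$
\ell\le f^i\ \text{ on }\mathbb R^n,\qquad \ell(x)\ge f^i(x)-\varepsilon^i .
$$

At iteration $k$, the *bundle* $\mathcal B_k^i$ is a finite nonempty set of cuts returned so far by oracle $i$. The disaggregate model is

$$
f_k^{\mathrm m}:=\sum_{i=1}^m\check f_k^i,\qquad \check f_k^i:=\max_{\ell\in\mathcal B_k^i}\ell .
$$

Put $\Lambda^i:=\max_{p\in P^i}\|g^i(p)\|$ and $\Lambda:=\sum_i\Lambda^i$.

**Lemma 2.1.** *The functions $f$ and $f_k^{\mathrm m}$ are convex and $\Lambda$-Lipschitz, and $f_k^{\mathrm m}\le f$.*

*Proof.* By (1), $f^i$ is convex and $\Lambda^i$-Lipschitz. A cut lies below $f^i$ on all of $\mathbb R^n$, so its slope has norm at most $\Lambda^i$. Take maxima and sum over $i$. □

A cut $\ell\in\mathcal B_k^i$ is *active* if $\ell(x_{k+1})=\check f_k^i(x_{k+1})$, where $x_{k+1}$ is the current trial point. That point is evaluated as follows.

**Algorithm 1** (oracle calls [2])

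> The input consists of $x_{k+1}$, a target $\gamma_k$, and tolerances $\varepsilon^i_{k+1}\ge 0$.
>
> 1. Set $y^i:=\check f_k^i(x_{k+1})$ for all $i$.
> 2. While $\sum_i y^i\le\gamma_k$ and some oracle has not been called, call one or more of the remaining oracles at $x_{k+1}$. If oracle $i$ returns $\ell$, replace $y^i$ by $\ell(x_{k+1})$ or by $\max\{y^i,\ell(x_{k+1})\}$.
> 3. Return the new cuts and $f_{x_{k+1}}:=\sum_i y^i$.

Each final $y^i$ is the value at $x_{k+1}$ of an active cut or a new cut. Moreover, if $f_{x_{k+1}}\le\gamma_k$, then all the oracles were called, so that $0\le f(x_{k+1})-f_{x_{k+1}}\le\sum_i\varepsilon_{k+1}^i$.

## 3 Convergence of the disaggregate algorithm

### 3.1 The algorithm

We state the method with its stopping tolerances set to zero, as in the theorem of [2]. The serious iterate is $\hat x_k$, its estimated value is $\hat f_k$ (written $f_{\hat x_k}$ in [2]), and $\hat\varepsilon_k$ is the total tolerance used for that estimate.

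**Algorithm 2** (disaggregate proximal bundle method [2])

> **Step 0.** Choose $\hat x_1=x_1\in K^*$, $\kappa,\beta\in(0,1)$, $c>1$ and $t_1\ge t_{\min}>0$. Call all the oracles at $x_1$ to obtain the bundles. Set $\hat f_1:=f_1^{\mathrm m}(x_1)$, $\hat\varepsilon_1:=\sum_i\varepsilon_1^i$ and $\mathtt{na}:=0$.
>
> For $k=1,2,\dots$, perform the following steps. Quantities that are not updated keep their values.
>
> **Step 1.** Let $x_{k+1}$ solve the *master problem* of minimizing $f_k^{\mathrm m}(x)+\|x-\hat x_k\|^2/(2t_k)$ over $K^*$. Set
> $$\delta_k:=\hat f_k-f_k^{\mathrm m}(x_{k+1}),\qquad \hat g_k:=(\hat x_k-x_{k+1})/t_k,$$
> $$\hat e_k:=\delta_k-t_k\|\hat g_k\|^2,\qquad \phi_k:=\hat e_k+\langle\hat g_k,\hat x_k\rangle .$$
>
> **Step 2.** Stop if $\hat g_k=0$ and $\phi_k\le0$.
>
> **Step 3** (*noise step*). If $\hat e_k<-\beta t_k\|\hat g_k\|^2$, set $t_{k+1}:=ct_k$ and $\mathtt{na}:=1$, and go to the next iteration.
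>
> **Step 4.** Choose tolerances and run Algorithm 1 with $\gamma_k:=\hat f_k-\kappa\delta_k$.
>
> **Step 5.** If $f_{x_{k+1}}\le\gamma_k$ (*serious step*), set $\hat x_{k+1}:=x_{k+1}$, $\hat f_{k+1}:=f_{x_{k+1}}$, $\hat\varepsilon_{k+1}:=\sum_i\varepsilon^i_{k+1}$ and $\mathtt{na}:=0$, and choose $t_{k+1}\ge t_k$. Otherwise (*null step*), choose $t_{k+1}\in[t_{\min},t_k]$, with $t_{k+1}=t_k$ if $\mathtt{na}=1$.
>
> **Step 6.** Choose bundles $\mathcal B^i_{k+1}$ that contain all active cuts and all new cuts.

By construction, $t_k\ge t_{\min}$ and

$$
f(\hat x_k)-\hat\varepsilon_k\le\hat f_k\le f(\hat x_k). \tag{3}
$$

At serious and null steps the test in Step 3 has failed, so

$$
\delta_k\ge(1-\beta)\,t_{\min}\|\hat g_k\|^2\ge 0. \tag{4}
$$

In particular, $\{\hat f_k\}$ is nonincreasing.

### 3.2 Optimality certificate

Since $\phi_k=\delta_k+\langle\hat g_k,x_{k+1}\rangle$, the *aggregate linearization* can be written in two ways:

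$$
\bar f_k^{\mathrm a}(x):=f_k^{\mathrm m}(x_{k+1})+\langle\hat g_k,x-x_{k+1}\rangle=\hat f_k-\phi_k+\langle\hat g_k,x\rangle .
$$

**Lemma 3.1.** *We have $\bar f_k^{\mathrm a}\le f_k^{\mathrm m}$ on $K^*$. After a serious or null step, we also have*

$$
\bar f_k^{\mathrm a}\le f_{k+1}^{\mathrm m}\ \text{ on }K^*,\qquad f_{k+1}^{\mathrm m}(x_{k+1})\ge f_{x_{k+1}}. \tag{5}
$$

*Proof.* Let $h$ be the model built from the active cuts alone. It agrees with $f_k^{\mathrm m}$ near $x_{k+1}$. Given $x\in K^*$, compare the master objective at $x_{k+1}$ and at $x_{k+1}+\theta(x-x_{k+1})$. For small $\theta>0$, convexity of $h$ gives

$$
0\le\theta\big[h(x)-h(x_{k+1})-\langle\hat g_k,x-x_{k+1}\rangle\big]+\frac{\theta^2}{2t_k}\|x-x_{k+1}\|^2 .
$$

Dividing by $\theta$ and letting $\theta\downarrow0$ yields $\bar f_k^{\mathrm a}(x)\le h(x)$. Clearly $h\le f_k^{\mathrm m}$, and Step 6 ensures $h\le f_{k+1}^{\mathrm m}$. Step 6 also retains a cut attaining each $y^i$, which proves the last inequality in (5). □

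Lemmas 2.1 and 3.1 give $\bar f_k^{\mathrm a}\le f$ on $K^*$, which is the certificate

$$
\hat f_k\le f(x)+\phi_k-\langle\hat g_k,x\rangle\qquad\text{for all }x\in K^*. \tag{6}
$$

Taking $x=\hat x_k$ and using (3), we obtain $\hat e_k\ge-\hat\varepsilon_k$.

### 3.3 Convergence result

**Theorem 3.2.** *Apply Algorithm 2 to problem (1), with $f^{\inf}>-\infty$. If it stops at iteration $k$, then $\hat f_k\in[f^{\inf}-\hat\varepsilon_k,f^{\inf}]$.*

*Suppose that it does not stop and that $\hat\varepsilon:=\liminf_{k\to\infty}\hat\varepsilon_k$ is finite, as it is whenever the tolerances $\varepsilon_k^i$ are bounded. Then there is an infinite set $\mathcal I\subseteq\mathbb N$ for which (i)–(iii) hold:*

*(i) $\lim_{k\in\mathcal I}\hat g_k=0$ and $\limsup_{k\in\mathcal I}\phi_k\le0$.*

*(ii) $f_\infty:=\lim_{k\to\infty}\hat f_k$ lies in $[f^{\inf}-\hat\varepsilon,f^{\inf}]$.*

*(iii) Every cluster point of $\{\hat x_k\}_{k\in\mathcal I}$ is an $\hat\varepsilon$-solution.*

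*In addition:*

*(iv) The limit of any convergent subsequence $\{\hat x_k\}_{k\in\mathcal J}$ is a $(\liminf_{k\in\mathcal J}\hat\varepsilon_k)$-solution. Hence, if $\{\hat\varepsilon_k\}$ converges, every cluster point of the whole sequence $\{\hat x_k\}$ is an $\hat\varepsilon$-solution.*

*Proof.* By (3), $\hat f_k\ge f^{\inf}-\hat\varepsilon_k$. If the algorithm stops, (6) gives $\hat f_k\le f^{\inf}$, as required. Assume it does not stop. The monotone sequence $\{\hat f_k\}$ then has a limit $f_\infty\ge f^{\inf}-\hat\varepsilon>-\infty$.

We claim that, for each $\eta\in(0,1]$, there are arbitrarily large $k$ with

$$
\|\hat g_k\|\le\eta,\qquad\phi_k\le\eta,\qquad\text{and}\qquad\big(\,\hat\varepsilon_k\le\hat\varepsilon+\eta\ \text{ or }\ \|\hat x_k\|\ge1/\eta\,\big). \tag{7}
$$

The theorem follows from this claim. Choose $k_1<k_2<\cdots$ so that $k_j$ satisfies (7) with $\eta=1/j$, and let $\mathcal I:=\{k_j\}$. Then (i) holds, and passing to the limit in (6) gives $f_\infty\le f^{\inf}$, which completes (ii). If $\hat x_k\to\bar x$ along $\mathcal J$, then $\bar x\in K^*$, and (3) and the continuity of $f$ give

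$$
f(\bar x)\le f_\infty+\liminf_{k\in\mathcal J}\hat\varepsilon_k .
$$

This proves (iv). If also $\mathcal J\subseteq\mathcal I$, the alternative $\|\hat x_{k_j}\|\ge j$ eventually fails along $\mathcal J$. Then $\liminf_{k\in\mathcal J}\hat\varepsilon_k\le\hat\varepsilon$, which proves (iii).

It remains to prove the claim.

*(a) The set $\mathcal S$ of serious steps is infinite.* Since $\kappa\sum_{k\in\mathcal S}\delta_k\le\hat f_1-f_\infty$, (4) shows that $\delta_k\to0$ and $\hat g_k\to0$ along $\mathcal S$. Also $\liminf_{k\in\mathcal S}\hat\varepsilon_k=\hat\varepsilon$, because $\hat\varepsilon_k$ changes only after a serious step. We can therefore pick an arbitrarily large $k_0\in\mathcal S$ with $\hat\varepsilon_{k_0}\le\hat\varepsilon+\eta$, such that $\delta_j\le\eta/2$ and $\|\hat g_j\|\le\eta^2/2$ for all $j\in\mathcal S$ with $j\ge k_0$.

If such a $j$ has $\phi_j>\eta$, then $\langle\hat g_j,\hat x_{j+1}\rangle=\phi_j-\delta_j>\eta/2$. Consequently,

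$$
\|\hat x_j\|^2=\|\hat x_{j+1}+t_j\hat g_j\|^2\ge\|\hat x_{j+1}\|^2+t_{\min}\eta
\qquad\text{and}\qquad
\|\hat x_{j+1}\|\ge1/\eta .
$$

The first inequality cannot hold at every serious step from $k_0$ on. So there is a first $k\in\mathcal S$ with $k\ge k_0$ and $\phi_k\le\eta$. Either $k=k_0$, or the second inequality applies to the preceding serious step $j$, for which $\hat x_{j+1}=\hat x_k$. In both cases (7) holds.

If $\mathcal S$ is finite, then $(\hat x_k,\hat f_k,\hat\varepsilon_k)$ eventually takes a constant value $(\hat x,\hat f,\hat\varepsilon)$, and $\phi_k=\hat e_k+\langle\hat g_k,\hat x\rangle$. It then suffices to find a subsequence along which $\hat g_k\to0$ and $\limsup\hat e_k\le0$. There are two possibilities.

*(b) $\mathcal S$ is finite and there are infinitely many noise steps.* Eventually $\mathtt{na}$ stays equal to $1$, so $t_k$ never decreases again and $t_k\to\infty$. At all late noise steps,

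$$
0\le\beta t_k\|\hat g_k\|^2<-\hat e_k\le\hat\varepsilon .
$$

These steps form the required subsequence.

*(c) All steps are eventually null.* For large $k$ we have $t_{k+1}\le t_k$, and the optimal value $v_k$ of the master problem satisfies $v_k\le f_k^{\mathrm m}(\hat x)\le f(\hat x)$. Put $d_k:=x_{k+2}-x_{k+1}$. The first inequality in (5), followed by expanding the square, gives

$$
v_{k+1}\ge\bar f_k^{\mathrm a}(x_{k+2})+\frac{\|x_{k+2}-\hat x\|^2}{2t_k}=v_k+\frac{\|d_k\|^2}{2t_k}.
$$

Since $v_k$ and $t_k$ are bounded above, $d_k\to0$. Lemma 2.1, the second inequality in (5), and the failed descent test give

$$
\hat f-\delta_{k+1}=f_{k+1}^{\mathrm m}(x_{k+2})\ge f_{x_{k+1}}-\Lambda\|d_k\|>\hat f-\kappa\delta_k-\Lambda\|d_k\| .
$$

Thus $0\le\delta_{k+1}\le\kappa\delta_k+\Lambda\|d_k\|$, which is (2). As $\kappa<1$ and $d_k\to0$, it follows that $\delta_k\to0$. Finally, $\hat g_k\to0$ by (4), and $\hat e_k\le\delta_k$. □

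### 3.4 Cluster points of the whole sequence

The restriction to $\mathcal I$ in (iii) cannot be removed, even for bounded tolerances.

**Example 3.3.** Let $m=1$ and $K^*=\mathbb R^2$, and write $x=(x^1,x^2)$. Let $z_1,z_2,\dots$ run periodically through $(0,0),(1,0),(1,1),(0,1)$. The vectors $u_k:=z_{k+1}-z_k$ have unit length, and consecutive ones are orthogonal. Define

$$
\ell_k(x):=2^{-k}\big(\tfrac12-\langle u_k,x-z_k\rangle\big),\qquad f(x):=\max\Big\{1+2|x^1|,\ \sup_k\ell_k(x)\Big\}.
$$

Let $P$ consist of the coefficient pairs $(\alpha,s)$ of the affine functions $\ell_k$, $0$ and $1\pm2x^1$, each written as $\alpha+\langle s,x\rangle$. This set is compact, and $f$ has the form (1) with $c^1(\alpha,s)=\alpha$ and $g^1(\alpha,s)=-s$. On the unit square $\ell_k\le1/4$, so $f(x)=1+2x^1$ there, and $f^{\inf}=1$.

Run Algorithm 2 from $x_1=z_1$ with $\kappa=1/4$ and $t_k=2^k$, keeping only active and new cuts. At the $k$th oracle call, use the tolerance $f(z_k)\in\{1,3\}$ and let the oracle return $\ell_k$. This is admissible at $z_k$ because $\ell_k(z_k)\ge0$.

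Suppose that $\hat x_k=z_k$, that $\hat f_k=2^{-k-1}$, and that the bundle is $\{\ell_{k-1},\ell_k\}$, or $\{\ell_1\}$ if $k=1$. The minimizer of $\ell_k+\|\cdot-z_k\|^2/(2t_k)$ is $z_{k+1}$, and for $k>1$,

$$
\ell_{k-1}(z_{k+1})=-2^{-k}<-2^{-k-1}=\ell_k(z_{k+1}).
$$

Hence $x_{k+1}=z_{k+1}$, and only $\ell_k$ is active. We obtain $\delta_k=2^{-k}$, $\hat g_k=-2^{-k}u_k$ and $\hat e_k=0$. Since $\gamma_k=2^{-k-2}=\ell_{k+1}(z_{k+1})$, the step is serious, and the supposition holds for $k+1$.

By induction, $\hat x_k=z_k$ for all $k$, and $\hat\varepsilon=1$. The cluster point $(1,0)$ has value $3>f^{\inf}+\hat\varepsilon$, so it is not an $\hat\varepsilon$-solution. □

In this example $\hat g_k\to0$ and $\phi_k\to0$ along all of $\mathbb N$. Thus (i) alone does not imply (iii), contrary to the last assertion of Proposition 3.2 in [2]. The argument given there treats $\{f(\hat x_k)\}$ as nonincreasing, whereas only $\{\hat f_k\}$ has that property.

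### 3.5 Bundle compression

The proof also covers the limited-memory variant in [2, Section 3.5]. In Step 6, require only that each bundle retain a cut attaining $y^i$, and use

$$
f_{k+1}^{\mathrm M}:=\max\{f_{k+1}^{\mathrm m},\bar f_k^{\mathrm a}\},\qquad f_1^{\mathrm M}:=f_1^{\mathrm m},
$$

as the model in Step 1 and in the definition of $\bar f^{\mathrm a}_k$. As before, noise steps leave the model unchanged.

Now (5) holds for $f^{\mathrm M}_{k+1}$ by construction. The computation in Lemma 3.1, with $h=f_k^{\mathrm M}$, gives $\bar f_k^{\mathrm a}\le f_k^{\mathrm M}$ on $K^*$, and so $f_k^{\mathrm M}\le f$ on $K^*$ by induction. If $f_k^{\mathrm M}$ is $\Lambda$-Lipschitz, then

$$
t_k\|\hat g_k\|^2=\bar f_k^{\mathrm a}(\hat x_k)-f_k^{\mathrm M}(x_{k+1})\le f_k^{\mathrm M}(\hat x_k)-f_k^{\mathrm M}(x_{k+1})\le\Lambda t_k\|\hat g_k\| .
$$

Hence $\|\hat g_k\|\le\Lambda$, and $f_{k+1}^{\mathrm M}$ is $\Lambda$-Lipschitz too. The proof of Theorem 3.2 uses no other property of the models, so it applies unchanged.

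## 4 Conclusions

For problem (1), the accuracy of the estimate at an abandoned trial point plays no role in convergence. It is enough that the next model stays above the aggregate linearization and exceeds the target at that point. Because the models share a Lipschitz constant, these two facts drive the predicted decrease to zero in any infinite string of null steps.

When the tolerances at serious iterates oscillate, their lower limit controls the limiting value estimate and the cluster points along a suitable certifying subsequence. Other cluster points are controlled by the tolerances along their own subsequences.
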